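# On-line randomness of coalitions, market games and Venn diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ referees toss a fair coin in cyclic order. Every coalition of referees has an on-line randomness deficiency: the logarithm of the capital of the best lower semicomputable gambler who sees all past bits but bets only on the bits of the coalition. Muchnik's paradox shows that these deficiencies are not additive. For every $k$ we find all homogeneous linear inequalities between them. They are the inequalities valid for non-negative market games, and every other one fails by a term linear in the length. We also show that every upward closed family of coalitions is the family of non-random coalitions of some sequence. For on-line complexities we obtain all balanced inequalities, and we find new unbalanced ones for $k\ge3$. Among set functions for which no referee is indispensable, the asymptotic complexity profiles are exactly the coverage functions.

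## 1 Several referees

A league employs $k$ referees who take turns tossing the coin. After the season somebody complains about a group $S$ of them. An auditor replays the record, watching every toss and betting only on the tosses made by $S$. A large win counts as evidence against the group. Suppose that every group is audited in this way. Which combinations of verdicts are possible?

With computable strategies the question is easy. A positive computable martingale is a product of $k$ computable martingales, one for each referee, so the evidence against a group can be divided among its members. Martin-Löf randomness requires lower semicomputable strategies, and for these the division is impossible. Muchnik [11] constructed a non-random sequence whose odd and even bits are both on-line random in the sense of Chernov, Shen, Vereshchagin and Vovk [5]. We determine the laws that take the place of additivity.

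Let $N=\{1,\dots,k\}$. Bit number $t$ of a string belongs to the referee $i\equiv t\pmod k$. Strings are vertices of the binary tree with root $\Lambda$, and a vertex belongs to the referee who produces the next bit. A *round* consists of one bit from each of the referees $1,\dots,k$. A *coalition* is a non-empty subset of $N$. Logarithms are binary unless written $\ln$.

**Definition.** An *$S$-supermartingale* is a non-negative function $M$ on strings such that
$$M(y)\ge \tfrac12\bigl(M(y0)+M(y1)\bigr)$$
at the vertices of $S$, and $M(y)\ge\max(M(y0),M(y1))$ at all other vertices. In the second case we say that $M$ *does not bet* at $y$.

Let $M_S$ be the largest lower semicomputable $S$-supermartingale (up to a constant factor), with $M_S(\Lambda)\le1$. Put
$$d_S(x)=\log M_S(x),\qquad KA_S(x)=|x|_S-d_S(x),$$
where $|x|_S$ is the number of bits of $x$ that belong to $S$. We also put $KA_\varnothing=0$.

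Up to $O(1)$, the quantity $KA_S$ is the on-line a priori complexity from [5] of the bits of $S$, with the other bits as external information. (In [5] the capital is constant between bets. This makes no difference, since we may replace $M(x)$ by the value of $M$ just after the last bit of $S$.) By [5, Theorem 7], the bits of $S$ are on-line Martin-Löf random in a sequence $\omega$ if and only if the *deficiency* $d_S$ is bounded on the prefixes of $\omega$.

Earlier work gives particular failures of additivity. Bauwens [3] proved that for two referees $KA_1+KA_2$ may exceed $KA_{12}$ by a linear term. He also proved that each of $k$ referees may have almost the full complexity of the string. Barmpalias and Liu obtained Muchnik's paradox with an exponentially fast win [2], and constructed a non-random sequence that defeats all lower semicomputable gamblers who skip some residue class [1]. Under space bounds additivity is restored [4].

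Sections 2–4 find all linear inequalities for the $d_S$; the main result is Theorem 3. Section 5 describes which coalitions can be random simultaneously. Sections 6 and 7 show that complexities obey further laws, and describe their profiles when no referee is indispensable.

## 2 What remains of additivity

**Theorem 1.** *Let $S$ be a coalition and let $\lambda_R\ge0$.*

(a) *If $R$ ranges over the coalitions contained in $S$, and $\sum_{R\ni i}\lambda_R\le1$ for all $i\in S$, then*
$$d_S(x)\ge\sum_R\lambda_Rd_R(x)-O(1).$$

(b) *If $R$ ranges over all coalitions, and $\sum_{R\ni i}\lambda_R\ge1$ for all $i\in S$, then*
$$KA_S(x)\le\sum_R\lambda_RKA_R(x)+O(1).$$

We call these the *packing* and *covering* inequalities. They are analogues of Shearer's inequality [6], and the proof is the usual Hölder argument (cf. [7]).

**Proof.** The admissible weights form polyhedra with rational vertices, and $KA_R\ge0$. So we may assume that the weights are rational.

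(a) The function $\prod M_R^{\lambda_R}$ is lower semicomputable. At a vertex of referee $i$, the factors with $i\notin R$ do not increase. The remaining exponents have sum at most 1, so the product of the remaining factors is a concave monotone function of the $M_R$. Hence $\prod M_R^{\lambda_R}$ is an $S$-supermartingale.

(b) Put $A_R=2^{-KA_R}$ and $A=\prod A_R^{\lambda_R}$. All ratios $A_R(yb)/A_R(y)$ are at most 1. If $y$ belongs to $R$, the two ratios have sum at most 1. At a vertex of $i\in S$, discard the ratios with $i\notin R$ and reduce the other exponents until their sum is 1. The inequality between geometric and arithmetic means gives $A(y0)+A(y1)\le A(y)$. Hence $2^{|x|_S}A(x)$ is a lower semicomputable $S$-supermartingale. $\square$

**Definition.** A *market game* is a non-negative function $v$ on coalitions that satisfies all packing inequalities $v(S)\ge\sum\lambda_Rv(R)$.

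These are the non-negative totally balanced games. Shapley and Shubik [12] identified totally balanced games with the games of exchange economies. Their connection with Shearer-type inequalities is discussed in [10].

We need one known property [9]: *a market game is the minimum of finitely many additive functions $w(S)=\sum_{i\in S}w_i$ with $w_i\ge0$.* Indeed, for each $S$, linear programming duality gives non-negative weights on $S$ with $w(S)=v(S)$ and $w(R)\ge v(R)$ for $R\subseteq S$. Give weight $v(N)$ to every referee outside $S$. Then $w\ge v$ everywhere.

## 3 Upper probabilities of coalitions

Let $Z$ be a set of strings of the same length. Its *upper probability* $\overline P_S(Z)$ is the largest probability of $Z$ when the members of $S$ toss fairly and the others choose their bits freely, knowing the past [5]. It is computed by backward induction, with means at the vertices of $S$ and maxima elsewhere. In particular, an $S$-supermartingale that is at least $s$ on $Z$ starts with at least $s\overline P_S(Z)$.

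**Theorem 2.** *Let $v$ be a market game. For every sufficiently small $\varepsilon>0$ there is an event $Z$, depending on a finite number of whole rounds, such that for all coalitions $S$*
$$\overline P_S(Z)=1-\varepsilon v(S)+O(\varepsilon^2).$$
*The hidden constant depends only on $v$.*

**Proof.** Write $v=\min(w^1,\dots,w^m)$, numbered so that $w^1(N)=v(N)$. Choose $r$ with $2^{-r}\le\varepsilon^2$. There are two phases of $r$ rounds. In each phase the bits of a referee form an integer in $[0,2^r)$.

The first phase selects an index $j$. If some referees produce numbers in $\{1,\dots,m\}$, then $j$ is the number produced by the first of them. Otherwise $j=1$. In the second phase referee $i$ raises an alarm if his number is less than $\varepsilon w_i^j2^r$. Let $Z$ be the event that there is no alarm.

Outsiders can avoid raising alarms. So, once $j$ is selected, the upper probability of $Z$ is $1-\varepsilon w^j(S)+O(\varepsilon^2)$. This proves the upper bound.

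For the lower bound, note that with probability $1-O(\varepsilon^2)$ no member of $S$ produces a number in $\{1,\dots,m\}$ in the first phase. If $S\ne N$, let all outsiders produce an index $j$ with $w^j(S)=v(S)$. If $S=N$, the default index has this property. $\square$

## 4 All inequalities for deficiencies

**Theorem 3.** *For every market game $v$ and every $\eta>0$ there are a sequence $\omega$ and a non-decreasing function $\tau$ with $\liminf\tau(n)/n>0$ such that, for all $S$ and $n$,*
$$\bigl|d_S(\omega_1\dots\omega_n)-\tau(n)v(S)\bigr|\le\eta\,\tau(n)+O(1).$$

The idea is to make the optimal gamblers cover the event $Z$ before they know whether its complement will be used. If they cover it unevenly, we allow all outcomes, and they lose by strict concavity of the logarithm. If they cover it evenly, we exclude the complement. Coalition $S$ can then recover about $\varepsilon v(S)$ of its stake, and no more.

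The technique of waiting for a threshold to be exceeded comes from [11, 3]. Penalizing uneven capital is related to the variance argument of [1].

**Proof.** Fix a small $\varepsilon$ with rational square root, and take $Z$ from Theorem 2. Put $\varepsilon_S=1-\overline P_S(Z)$; these numbers are rational. In this proof the constants in $O(\cdot)$ depend only on $v$, while "const" may also depend on $\varepsilon$.

A *block* consists of one round followed by as many rounds as $Z$ requires. The *test blocks* are $1^kz$ for $z\in Z$. Let $F$ be the set of blocks that do not start with $1^k$. For $i\le k$, let $\sigma_i(a)$ be $1$ if the $i$th bit of $a$ is zero, and $-1$ otherwise. Put
$$g_S(a)=1+\varepsilon_S\sigma_{\min S}(a),\qquad g=\prod_Sg_S,\qquad G=\prod_SM_S.$$
Thus $g_S$ is a fair bet on one bit of $S$ in the first round, and $g_S(1^k)=\overline P_S(Z)$.

**Lemma.** *There are positive rationals $\kappa=O(\varepsilon^2)$ and $\delta$, and an algorithm with the following behavior. It gets a string $y$ made of whole blocks and a rational $\Theta>0$. It marks all test blocks as "plain". Later it may do one of two things: mark all the remaining blocks as plain, or mark all blocks in $F$ as "paying".*

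*If $G(y)\le\Theta$, then there is a plain block $a$ with $G(ya)\le(1-\delta)\Theta$, or a paying block $a$ with $G(ya)\le(1+\kappa)g(a)\Theta$.*

**Proof of the Lemma.** The algorithm searches for positive rationals $q_S(a)<M_S(ya)$, for all $S$ and all test blocks $a$, such that
$$\prod_Sq_S(a)>(1-\delta)\Theta\quad\text{for every test block }a.$$
If the search never ends, some test block is as required. Otherwise put $s_S=\min_aq_S(a)$. If
$$\prod_Ss_S\ge(1-\varepsilon^2)\Theta,\tag{1}$$
the algorithm marks $F$ as paying. If not, it marks all the remaining blocks as plain. Assume from now on that $G(y)\le\Theta$.

Suppose that (1) holds. Since $M_S(y1^k)\ge s_S\overline P_S(Z)$, we have
$$G(y1^k)\ge(1-\varepsilon^2)g(1^k)\Theta.\tag{2}$$
Toss a fair coin starting from $y$, and stop at $y1^k$ or at the end of the block. Let $\mathbf E_F$ denote the average over $F$. Jensen's inequality, applied to each $\ln M_S$, gives
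$$\ln\Theta\ge2^{-k}\ln G(y1^k)+(1-2^{-k})\,\mathbf E_F\ln G(ya).$$
On the other hand,
$$2^{-k}\ln g(1^k)+(1-2^{-k})\,\mathbf E_F\ln g(a)=\tfrac12\sum_S\ln(1-\varepsilon_S^2)\ge-O(\varepsilon^2).$$
Subtracting and using (2), we get
$$\mathbf E_F\ln\frac{G(ya)}{g(a)\Theta}\le O(\varepsilon^2).$$
So some paying block is as required, with $\kappa$ independent of $\delta$.

Now suppose that (1) fails and that $G(ya)>(1-\delta)\Theta$ for all blocks $a$. The ratios $e_S(a)=M_S(ya)/M_S(y)$ satisfy
$$e_S\ge0,\qquad \mathbf E\,e_S\le1,\qquad\prod_Se_S(a)\ge1-\delta\ \text{ for all }a,$$
where $\mathbf E$ is the average over all blocks. These conditions define a compact set that does not depend on $y$ or $\Theta$. For $\delta=0$ they give
$$0\le\sum_S\mathbf E\ln e_S\le\sum_S\ln\mathbf E\,e_S\le0,$$
and strict concavity forces all $e_S(a)=1$. By compactness, $e_S(a)=1+o(1)$ as $\delta\to0$, uniformly in $y$ and $\Theta$.

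For a test block $a$, the ratios $q_S(a)/M_S(y)$ are at most $1+o(1)$, and their product exceeds $1-\delta$. Therefore each of them is $1+o(1)$. It follows that
$$\prod_Ss_S=(1+o(1))\prod_Sq_S(a)\ge(1-o(1))\Theta.$$
For small $\delta$ this contradicts the failure of (1). $\square$

We now enumerate a set of *open* vertices with rational thresholds. The root is open and $\Theta(\Lambda)=1$. At every open $y$ run the algorithm with threshold $\Theta(y)$. When a block $a$ is marked, open $ya$. Its threshold is $(1-\delta)\Theta(y)$ if $a$ is plain, and $(1+\kappa)g(a)\Theta(y)$ if $a$ is paying. By the Lemma there is a sequence $\omega$ such that every prefix $x$ made of whole blocks is open and satisfies $G(x)\le\Theta(x)$.

Next we construct gamblers of our own. For open $x$, let $p_S(x)$ be the product of $g_S(a)$ over the paying blocks of $x$. At other block boundaries put $p_S=0$. Inside blocks define $p_S$ by backward induction. This function is lower semicomputable.

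To see that $p_S$ is an $S$-supermartingale, consider an open $y$. If no block after $y$ is paying, no value at the next boundary exceeds $p_S(y)$. Otherwise the value after a first round $a\ne1^k$ is $g_S(a)p_S(y)$. The value after $1^k$ is $\overline P_S(Z)p_S(y)=g_S(1^k)p_S(y)$. So the first round is exactly the fair bet $g_S$.

Let a prefix $x$ of $\omega$ consist of $t$ paying and $t'$ plain blocks. The inequality $G(x)\le\Theta(x)$ gives
$$\sum_S\ln\frac{M_S(x)}{p_S(x)}\le\kappa t-\delta t'.$$
Every summand is bounded below by a constant, because $M_S$ is maximal. Hence $\delta t'\le\kappa t+\mathrm{const}$, so $t$ grows linearly with $|x|$. Moreover,
$$|\ln M_S(x)-\ln p_S(x)|\le O(\varepsilon^2t)+\mathrm{const}.\tag{3}$$

It remains to evaluate $p_S(x)$. Let $\Sigma_i$ be the sum of $\sigma_i(a)$ over the paying blocks of $x$. Then
$$\ln p_S(x)=\varepsilon_S\Sigma_{\min S}+O(\varepsilon^2t).\tag{4}$$
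In particular, $\ln M_N(x)\le O(\varepsilon t)+\mathrm{const}$.

The average of $\sigma_i$ over $F$ is $\mu=1/(2^k-1)$. In the definition of $p_N$ replace $g_N(a)$ by $1\pm\sqrt\varepsilon\,(\sigma_i(a)-\mu)$. This factor has average 1 over $F$, so we again get a lower semicomputable $N$-supermartingale. Comparing it with $M_N$, for both signs, we obtain
$$\sqrt\varepsilon\,|\Sigma_i-\mu t|\le O(\varepsilon t)+\mathrm{const}.$$
Together with (3), (4) and Theorem 2 this gives
$$|\ln M_S(x)-\varepsilon\mu t\,v(S)|\le O(\varepsilon^{3/2}t)+\mathrm{const}.$$
Put $\tau=\varepsilon\mu t/\ln2$ and take $\varepsilon$ small enough.

Finally, appending a bit increases $d_S$ by at most 1. So inside a block $d_S$ is bounded above by its value at the start and below by its value at the end, up to a constant. This extends the estimate to all prefixes. $\square$

**Theorem 4.** *For real coefficients $c_S$ the following are equivalent:*

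(a) *$\sum c_Sd_S(x)\ge-O(1)$ for all strings $x$;*

(b) *$\sum c_Sd_S(x)\ge-o(|x|)$ as $|x|\to\infty$;*

(c) *$\sum c_Sv(S)\ge0$ for every market game $v$;*

(d) *the inequality is a non-negative combination of packing inequalities.*

*If they fail, then $\sum c_Sd_S\le-\Omega(n)$ on all sufficiently long $n$-bit prefixes of some sequence.*

**Proof.** Theorem 1 shows that (d) implies (a), and (a) implies (b). If (c) fails for $v$, apply Theorem 3 with a small $\eta$. This gives the last assertion and refutes (b). The packing inequalities are generated by finitely many of them, and they include $v(S)\ge0$. So (c) implies (d) by Farkas' lemma. $\square$

**Remarks. 1.** Call the coefficients *balanced* if $\sum_{S\ni i}c_S=0$ for every $i$. These are the expressions that would vanish if on-line complexity were additive. For them $\sum c_SKA_S=-\sum c_Sd_S$. So Theorem 4 also gives all balanced inequalities for on-line complexities.

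**2.** For example, the inequalities
$$2d_{123}\ge d_{12}+d_{13}+d_{23},\qquad d_{123}+d_{234}\ge d_{12}+d_{23}+d_{34}$$
are both identities for additive functions. The first holds up to $O(1)$. The second fails by a linear term, as the market game $\min(|S\cap\{1,3\}|,|S\cap\{2,4\}|)$ shows.

**3.** Validity of a rational inequality for deficiencies can be decided by linear programming. For ordinary complexities of tuples, by comparison, the valid inequalities are those of Shannon entropy [8], and already for four strings they go beyond the basic ones [13].

## 5 Muchnik's paradox for coalitions

When $v(S)=0$, Theorem 3 makes $d_S$ small but not necessarily bounded. To get on-line randomness we need a construction with no loss at all.

**Theorem 5.** *Let $\mathcal A$ be an upward closed family of coalitions. There is a sequence $\omega$ in which the bits of every $S\notin\mathcal A$ are on-line Martin-Löf random, while $d_S(\omega_1\dots\omega_n)\ge\Omega(n)$ for every $S\in\mathcal A$ and all large $n$.*

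Upward closure is necessary by Theorem 1(a). The proof rests on a lemma whose two-bit case is in [2, Section 4].

**Lemma.** *Let $t_1<\dots<t_m$ be positions in a block that follows a string $y$. Call the bits in these positions the pattern of the block. Let $V=V_1+\dots+V_m$, where $V_j$ is a lower semicomputable supermartingale that does not bet on position $t_j$.*

*From these data and a rational $\theta$ one can enumerate at most $2^m-1$ patterns with the following property: if $V(y)\le\theta$, then $V(ya)\le\theta$ for some block $a$ with an enumerated pattern.*

**Proof of the Lemma.** Put $e_b=b1^{m-1}$ for $b=0,1$. Enumerate all other patterns, and call their blocks ordinary. Search for rational lower bounds $q_j(a)$ on $V_j(ya)$ such that $\sum_jq_j(a)>\theta$ for every ordinary $a$. If the search never ends, we are done.

Define a distribution $\pi_{j,b}$ on blocks in which every bit except the one at $t_j$ is a fair toss. For $j=1$ that bit is $b$. For $j>1$ it is 1 exactly when the bit at $t_1$ equals $b$. These distributions have three properties:

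- the expectation of $V_j(ya)$ under $\pi_{j,b}$ is at most $V_j(y)$;
- $(\pi_{j,0}+\pi_{j,1})/2$ is uniform;
- $\pi_{j,b}$ is twice the uniform distribution on the blocks with pattern $e_b$.

Put
$$Q_b=\sum_j\ \sum_{a\text{ ordinary}}\pi_{j,b}(a)q_j(a).$$
By the second property, $Q_b\ge(1-2^{1-m})\theta$ for some $b$. Find such a $b$ and enumerate $e_b$. Let $\overline V$ be the average of $V(ya)$ over the blocks with this pattern. The other two properties give $V(y)\ge Q_b+2^{1-m}\overline V$. So $V(y)\le\theta$ implies $\overline V\le\theta$. $\square$

**Proof of Theorem 5.** If $\mathcal A$ is empty, take a Martin-Löf random sequence. Otherwise assign the rounds cyclically to the members of $\mathcal A$. Put $V=\sum_{S\notin\mathcal A}M_S$ and $\theta=2^k$.

In a round assigned to $T$, every $S\notin\mathcal A$ misses some member of $T$. Grouping the summands accordingly, we can apply the Lemma to the positions of $T$. Round by round we get a sequence $\omega$ that uses only enumerated patterns and on which $V$ is bounded.

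In its own rounds, coalition $T$ multiplies its capital by $(1-2^{-|T|})^{-1}$ on the enumerated patterns and by zero on the others. It makes no bets in other rounds. This is a lower semicomputable $T$-supermartingale that grows exponentially on $\omega$. $\square$

The same lemma extends the result of [1] from residue classes to arbitrarily sparse computable sets.

**Theorem 6.** *There is a sequence that is not Martin-Löf random, but on which every lower semicomputable supermartingale that skips an infinite computable set of positions is bounded.*

**Proof.** List these supermartingales as $V_1,V_2,\dots$; the list need not be effective. Starting with $y_0=\Lambda$, we construct successive prefixes $y_m$ and positive rationals $\alpha_m$ such that
$$\sum_{j\le m}\alpha_jV_j(y_m)\le1-2^{-m}.\tag{5}$$
At step $m$ choose $\alpha_m$ with $\alpha_mV_m(y_{m-1})\le2^{-m}$. Divide the subsequent positions computably into blocks, each containing positions $t_1<\dots<t_m$ skipped by $V_1,\dots,V_m$ respectively.

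Apply the Lemma to $r$ successive blocks. Uniformly in $r$, we enumerate a set of extensions of density at most $(1-2^{-m})^r$, one of which satisfies (5). The prefix complexity of this extension is below its length by $\Omega(r)-O(\log r)$. Choose $r$ so that the difference exceeds $m$, and call the extension $y_m$.

The limit sequence is not random, and every $V_j$ has a finite lower limit on it. Suppose that some $V_j$ is unbounded. Let $V^{(i)}(x)=2^i$ if $V_j$ exceeds $2^i$ on a prefix of $x$, and $V^{(i)}(x)=V_j(x)$ otherwise. Then $\sum_i2^{-i}V^{(i)}$ is in our list and tends to infinity, a contradiction. $\square$

## 6 Complexities and Venn diagrams

In view of Theorem 4 one might expect the covering inequalities to generate all inequalities for $KA_S$. They do not, and the reason is a structure theorem.

**Definition.** A *coverage function* is a function of the form
$$c(S)=\sum_{I:\ I\cap S\ne\varnothing}c_I,\qquad c_I\ge0.$$
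Equivalently, every referee has a region in a Venn diagram, and $c(S)$ is the area of the union of the regions of $S$.

For non-negative numbers $g(i)$, the function $\max_{i\in S}g(i)$ is a coverage function: use the intervals $[0,g(i)]$. The quantity
$$\Delta_T(x)=\sum_{i\in T}\bigl(KA_T(x)-KA_{T\setminus\{i\}}(x)\bigr)$$
measures how indispensable the individual members of $T$ are.

**Theorem 7.** *For every $k$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every coalition $T$ and every string $x$ of length $n\ge2$ there is a coverage function $c$ such that, for all $S\subseteq T$,*
$$|KA_S(x)-c(S)|\le\varepsilon\,KA_T(x)+C\Delta_T(x)+O(\log n).$$
*The hidden constant depends only on $k$ and $\varepsilon$.*

We first translate complexity into combinatorics. Two different $n$-bit strings *diverge* at their longest common prefix. An *$S$-clique* is a set of $n$-bit strings any two of which diverge at a vertex of $S$. For a non-negative weight function $W$ on $n$-bit strings, let $\|W\|_S$ be the largest weight of an $S$-clique. We identify a set with its indicator.

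This norm is computed by backward induction, with sums at the vertices of $S$ and maxima elsewhere. Therefore
$$\|2^{-KA_S}\|_S\le1.\tag{6}$$
Conversely, suppose that $p$ bits describe $n$, a bound $U\ge\|W\|_S$, and an algorithm approximating $W$ from below. Then
$$KA_S(x)\le\log\frac{U}{W(x)}+O(p).\tag{7}$$
Indeed, extend $W/U$ to shorter strings by this induction and to longer strings by zero. Multiplication by $2^{|x|_S}$ gives a lower semicomputable $S$-supermartingale with initial value at most 1. Now mix over all descriptions, stopping any approximation that is about to exceed its bound.

**Proof of Theorem 7.** Put $m_S=\lfloor KA_S(x)\rfloor+1$. Let $L$ be the set of $n$-bit strings $u$ such that $KA_S(u)<m_S$ for all coalitions $S\subseteq T$. It contains $x$, and $\|L\|_S\le2^{m_S}$ by (6). Given $O(\log n)$ bits, we can enumerate $L$ without repetitions. The words "earlier" and "last" refer to this enumeration.

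Let $u\in L$ and let $w$ be a proper prefix of $u$. The *branch* of $u$ at $w$ consists of the earlier strings that diverge from $u$ at $w$. Let $s_u^S(w)$ be the $S$-norm of this branch if $w$ belongs to $S$, and zero otherwise. For a prefix $y$ of $u$ put
$$a_u^S(y)=1+\sum_{y\sqsubseteq w\sqsubset u}s_u^S(w),$$
where $\sqsubseteq$ is the prefix order. *This is the largest size of an $S$-clique in $L$ that consists of extensions of $y$ and has last element $u$.*

Let $b_u^S(y)$ be the same expression with one largest term $s_u^S(w)$ omitted, if there are any terms. Write $r_u=a_u^T$. All these quantities equal 1 at $y=u$, do not decrease as $y$ gets shorter, and are at most $2^{m_T}$.

Fix a large integer $B$. Let $w$ be a proper prefix of $u$ and let $w'$ be the next prefix. Call $w$ a *leap* of $u$ if
$$s_u^T(w)\ge2^{-B-1}r_u(w').$$
The *size* of the leap is $\log(r_u(w)/r_u(w'))$; it is at least $2^{-B-1}$. Let $J_i(u)$ be the total size of the leaps at the vertices of referee $i$, and let $J=\sum_{i\in T}J_i$. We first show that leaps make a referee indispensable.

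**Lemma.** *There is a rational $\gamma>0$, depending only on $B$, such that for every $i\in T$ the weight $2^{\gamma J_i}$ on $L$ has $(T\setminus\{i\})$-norm at most $2^{m_T}$.*

**Proof of the Lemma.** By dominated convergence we can choose $\gamma$ so that
$$\int_0^{2^{B+1}}\bigl((1+1/z)^\gamma-1\bigr)\,dz\le1.$$
Let $W_u(y)$ be the weight of $u$ computed from the leaps $w\sqsupseteq y$ only. Let $D\subseteq L$ be a $(T\setminus\{i\})$-clique of extensions of $y$, with last element $u^*$. We show by backward induction on $y$ that
$$\sum_{u\in D}W_u(y)\le r_{u^*}(y).$$
At a leaf this is clear. Otherwise let $y'$ be the son of $y$ towards $u^*$, and put $s=s_{u^*}^T(y)$. Thus $r_{u^*}(y)=r_{u^*}(y')+s$.

Suppose that $y$ does not belong to $i$. Then the weights do not change at $y$. The part of $D$ extending $y'$ has weight at most $r_{u^*}(y')$. If the other part is non-empty, then $y$ belongs to $T$. By induction, the weight of that part is at most the size of a $T$-clique in the branch of $u^*$ at $y$, hence at most $s$.

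Suppose that $y$ belongs to $i$. Then all of $D$ extends $y'$, and $s_u^T(y)\le s$ for $u\in D$. Put $z_u=r_u(y')$. By induction, for every $z>0$ the elements with $z_u\le z$ have total weight at most $z$ at $y'$. Consequently,
$$\sum_{u\in D}W_u(y')\psi(z_u)\le\int_0^\infty\psi(z)\,dz$$
for every non-negative non-increasing $\psi$.

Take $\psi(z)=(1+s/z)^\gamma-1$ for $z\le2^{B+1}s$, and $\psi(z)=0$ for larger $z$. Passing from $y'$ to $y$ multiplies the weight of $u$ by at most $1+\psi(z_u)$. So the total weight grows by at most $\int\psi\le s$. $\square$

The number $J_i(u)$ can be computed when $u$ is enumerated. Applying (7) and summing over $i$, we get
$$\gamma J(x)\le\Delta_T(x)+O(\log n).\tag{8}$$

Next we divide the path of each $u\in L$ into scales. Put $y_0=u$. Let $y_j$ be the shortest prefix $y$ with $r_u(y)\le2^Br_u(y_{j-1})$. There is one exception: if this prefix is $y_{j-1}$ itself, let $y_j$ be its father. In the exceptional case $y_j$ is a leap. Stop when $y_h=\Lambda$. By construction,
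$$r_u(y_{j+1})>2^Br_u(y_{j-1}),\tag{9}$$
so $h\le2m_T/B+1$. Let $P_j(u)$ be the path from $y_j$ to $u$, with both ends included. Call an index $j\ge1$ *rough* if $s_u^T(w)\ge r_u(y_{j-1})/2$ for some $w\ne u$ on $P_j(u)$.

The *type* of $u$ consists of $h$, the set of rough indices, and the integers
$$\rho_j=\lfloor\log r_u(y_j)\rfloor,\qquad\beta_j^R=\lfloor\log b_u^R(y_j)\rfloor\quad(R\subseteq T).$$
It can be computed when $u$ is enumerated. Each of these sequences is non-decreasing, starts at 0, and is bounded by $m_T$. There are at most $\binom{m_T+h}{h}$ such sequences. Hence a type is described by $O((m_T/B+1)\log B+\log n)$ bits.

From now on use the type of $x$, and put $\rho_{-1}=\rho_{-2}=0$. Define
$$g_j(i)=\min_{R:\ i\in R\subseteq T}(\beta_j^R-\beta_{j-1}^R),\qquad c(S)=\sum_{j=1}^h\max_{i\in S}g_j(i).$$
This is a coverage function. Taking $R=S$ in each minimum gives
$$c(S)\le\beta_h^S\le m_S\le KA_S(x)+1.\tag{10}$$

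**Lemma.** *If $S\subseteq T$ and $D\subseteq L$ is a non-empty $S$-clique of strings of this type, then*
$$\log|D|\le c(S)+h\log(8k)+\sum_{j\text{ rough}}(\rho_j-\rho_{j-3}).$$

**Proof of the Lemma.** Let $\nu_j$ be the largest number of paths $P_j(u)$, $u\in D$, through one vertex. Then $\nu_0=1$ and $\nu_h=|D|$. We bound the ratio $\nu_j/\nu_{j-1}$.

Fix a vertex $w$ that lies on $\nu_j$ paths $P_j(u)$, and consider the corresponding paths $P_{j-1}(u)$. At most $\nu_{j-1}$ of them contain $w$. Among the others choose one whose starting vertex is longest. Every remaining path that meets it contains that vertex. Remove all these paths and repeat.

This produces strings $u_1,\dots,u_p$ with pairwise disjoint paths $P_{j-1}(u_l)$, and
$$\nu_j\le(p+1)\nu_{j-1}.$$
Number these strings in the order of enumeration. The starting vertices $t_1,\dots,t_p$ of their paths extend $w$. We may assume $p\ge2$, since otherwise the ratio is at most 2.

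*Case 1: $j$ is not rough.* We claim that $t_l$ is a prefix of $u_{l'}$ whenever $l<l'$. Otherwise the branch of $u_{l'}$ containing $u_l$ contains all extensions of $t_l$ enumerated up to $u_l$. This branch starts at a vertex of $S$ on $P_j(u_{l'})$. Its $T$-norm is at least
$$r_{u_l}(t_l)\ge2^{\rho_{j-1}}>r_{u_{l'}}(t_{l'})/2,$$
so $j$ would be rough.

Since the paths are disjoint, $t_1\sqsubset\dots\sqsubset t_p$. For $l<p$, the string $u_l$ diverges from $u_p$ at a vertex $v_l$ with $t_l\sqsubseteq v_l\sqsubset t_{l+1}$. Some referee $i\in S$ owns at least $(p-1)/k$ of these vertices.

Take such an $l$ and any $R\subseteq T$ containing $i$. At the vertices from $t_l$ up to but excluding $v_l$, the branch of $u_p$ contains the branch of $u_l$. At $v_l$, it contains $u_l$ and all branches of $u_l$ at longer prefixes. So the sum of $s_{u_p}^R$ over the segment from $t_l$ to $v_l$ is at least
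$$a_{u_l}^R(t_l)-s_{u_l}^R(v_l)\ge b_{u_l}^R(t_l)\ge2^{\beta_{j-1}^R}.$$
These segments are disjoint, and omitting one term affects at most one of them. Therefore
$$\Bigl(\frac{p-1}{k}-1\Bigr)2^{\beta_{j-1}^R}\le b_{u_p}^R(w)<2^{\beta_j^R+1}.$$
The best choice of $R$ gives $p+1\le8k\cdot2^{g_j(i)}$.

*Case 2: $j$ is rough.* The vertices $t_l$ form a forest under the prefix order. At least half of them have at most one child in this forest.

For each such $t_l$ form a set $E_l$ as follows. Take $u_l$ and a largest $T$-clique from each of its branches at the vertices of $T$ on $P_{j-1}(u_l)$. If $t_l$ has a child, leave out the branch in the direction of that child. Then $|E_l|\ge2^{\beta_{j-1}^T}$.

The sets $E_l$ are disjoint, and their union is a $T$-clique. Indeed, if $t_l$ and $t_{l'}$ are incomparable, elements of $E_l$ and $E_{l'}$ diverge where $u_l$ and $u_{l'}$ do. If $t_l\sqsubset t_{l'}$, then all of $E_{l'}$ lies in the omitted direction. An element of $E_l$ then diverges from it either at that same vertex or at the start of its own branch. All these vertices belong to $T$.

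The union consists of extensions of $w$, and its last element is one of the $u_l$. So its size is less than $2^{\rho_j+1}$, and
$$p\le4\cdot2^{\rho_j-\beta_{j-1}^T}.$$
Finally, $\beta_{j-1}^T\ge\rho_{j-3}$. For $j<3$ this is trivial. For $j\ge3$ the omitted term is either on $P_{j-3}(u)$ or outside it, so (9) gives
$$b_u^T(y_{j-1})\ge\min\bigl(r_u(y_{j-1})-r_u(y_{j-3}),\ r_u(y_{j-3})\bigr)=r_u(y_{j-3}).$$
Thus $p+1\le8\cdot2^{\rho_j-\rho_{j-3}}$. Multiplying the bounds over all $j$ proves the Lemma. $\square$

It remains to estimate the sum over rough indices, which we do on the path of $x$. Let $w$ witness that $j$ is rough. The next prefix $w'$ satisfies $r_x(w')\le2^Br_x(y_{j-1})$, so $w$ is a leap. If $j\ge3$, then $w\notin P_{j-3}(x)$ by (9). Hence each leap witnesses at most three indices, and there are at most $3\cdot2^{B+1}J(x)$ rough indices.

Each difference $\rho_j-\rho_{j-1}$ is at most $B$, plus the size of the leap $y_j$ in the exceptional case. It is counted at most three times. Therefore
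$$\sum_{j\text{ rough}}(\rho_j-\rho_{j-3})\le(9B\,2^{B+1}+3)\,J(x).$$
Apply (7) to the set of strings in $L$ that have the type of $x$, and use (8). We get
$$KA_S(x)\le c(S)+O\Bigl(\frac{\log B}{B}\Bigr)KA_T(x)+C_B\Delta_T(x)+O_B(\log n),$$
where the first hidden constant depends only on $k$. Choose $B$ large and combine this with (10). $\square$

## 7 Profiles with no indispensable referee

**Definition.** A function $f$ on subsets of $N$ is a *profile* if there are strings $x_j$ of length at least 2 and positive numbers $\tau_j$ such that $\tau_j/\log|x_j|\to\infty$ and $KA_S(x_j)/\tau_j\to f(S)$ for all $S$.

Profiles form a closed set that is invariant under positive scaling.

**Theorem 8.**

(a) *Every coverage function is a profile.*

(b) *If $f$ is a profile and $f(T\setminus\{i\})=f(T)$ for all $i\in T$, then $f$ is a coverage function on the subsets of $T$.*

*In particular, a function with $f(N\setminus\{i\})=f(N)$ for all $i$ is a profile if and only if it is a coverage function.*

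For the function equal to 1 on all coalitions, (a) is due to Bauwens [3]. We use his idea of branching at a bit of the party whose complexity has just dropped.

**Proof.** Part (b) follows from Theorem 7, because $\varepsilon$ is arbitrary and coverage functions form a closed cone.

For (a) it is enough to consider
$$c(S)=\#\{j\le h:\ I_j\cap S\ne\varnothing\},$$
where $I_1,\dots,I_h$ are coalitions. Fix an integer $M\ge2$ and put $n=k2^kMh$. We define a procedure with arguments $(y,j)$. It enumerates some $n$-bit extensions of $y$ and, if it terminates, returns a coalition.

For $j=0$ it enumerates $u=y0\dots0$. It waits until $KA_S(u)<c(S)\log M$ is established for some $S$, and returns this $S$.

For $j>0$ it calls itself with arguments $(y0^k,j-1)$. When that call returns $S$, it chooses $i\in I_j$, taking $i\in S$ if possible. It then appends to $y$ the round in which only referee $i$ produces 1, and repeats. When some $S$ has been returned $M$ times, it returns $S$.

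There are at most $2^kM$ repetitions, so length $n$ suffices. The strings of one call diverge from those of all subsequent calls at a vertex of the chosen referee.

Let $c_j$ be defined like $c$, using only $I_1,\dots,I_j$. Induction on $j$ gives two facts:

- the set enumerated by a call of level $j$ has $S$-norm at most $(2^kM)^{c_j(S)}$, for every $S$;
- if the call returns $S$, this set contains an $S$-clique of $M^{c_j(S)}$ strings with $KA_S<c(S)\log M$.

By (6), the call $(\Lambda,h)$ cannot terminate. So it waits forever at some string $u$, and $KA_S(u)\ge c(S)\log M$ for all $S$.

Now apply this construction to the list $I_1,\dots,I_h$ repeated $r$ times. The first fact and (7) give a string $u$ of length $O(r)$ with
$$r\,c(S)\log M\le KA_S(u)\le r\,c(S)(\log M+k)+O(\log r).$$
Divide by $r\log M$, let $r\to\infty$, and then let $M\to\infty$. $\square$

**Theorem 9.** *Let $k\ge3$. For every $\varepsilon>0$ there is a constant $C$ such that, on all strings of length $n\ge2$,*
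$$KA_{12}+KA_{13}+KA_{23}\le KA_1+KA_2+KA_3+(1+\varepsilon)KA_{123}+C\Delta_{123}+O(\log n).$$
*For $\varepsilon<1/2$ this linear inequality is not a non-negative combination of covering inequalities.*

**Proof.** Every coverage function satisfies
$$c(12)+c(13)+c(23)\le c(1)+c(2)+c(3)+c(123).$$
Indeed, a piece of the diagram that belongs to one, two or three of these referees is counted $2,3,3$ times on the left and $2,3,4$ times on the right. Apply Theorem 7 with $\varepsilon/7$.

The function $f(S)=\min(|S\cap\{1,2,3\}|,2)$ is the entropy profile of two independent fair bits and their sum modulo 2. So it satisfies all covering inequalities, by Shearer's inequality. It has $\Delta_{123}=0$, and our inequality would read $6\le5+2\varepsilon$. $\square$

**Remarks. 1.** The rank function of a matroid is a profile if and only if all its circuits have at most two elements. Indeed, Theorem 8(b) applies to a circuit $T$. No piece of the diagram belongs to just one member of $T$, so $|T|\ge\sum_{i\in T}f(\{i\})\ge2f(T)=2(|T|-1)$. Conversely, if all circuits are this small, the rank counts the parallel classes met by $S$ and is a coverage function.

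**2.** The classification is complete for deficiencies, for balanced inequalities between complexities, and for profiles with no indispensable referee. We have not determined all unbalanced inequalities between complexities.
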